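# The Exact Variational Gap of Sparse Hamiltonian Flows at Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hamiltonian flow alternates leapfrog steps driven by a Bayesian coreset with quasi-refreshment steps that shift and scale the momentum. Individual quasi-refreshments can improve the evidence lower bound (ELBO), but it has not been known how good the bound can become, or how its limit depends on the coreset. This work answers both questions for flows of unbounded depth with a Gaussian reference, under polynomial growth conditions. The flows approximate every volume-preserving rearrangement of a Gaussian if and only if the coreset posterior is neither Gaussian nor a product over blocks of coordinates. In that case the optimal gap between the log evidence and the ELBO is given by a one-dimensional formula that does not involve the coreset. For log-concave posteriors in any dimension, this gap is less than $\frac12\log(e/2)\approx0.1534$ nats, and the constant is sharp. In logistic regression with a Gaussian prior, one data point with no zero features is a sufficient coreset. The results concern expressiveness and give no bound on the depth required.

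## 1 Introduction

Variational inference approximates a Bayesian posterior by maximizing a lower bound on the log evidence over a family of distributions. The family sets a limit on the accuracy that any optimizer can reach. Normalizing flows [1] give large families with tractable densities, and Hamiltonian flows [2] build the posterior's own gradient into each layer. Chen, Xu and Campbell [3] made these layers inexpensive by taking the gradient from a *coreset* [4], a small reweighted subsample of the data. They also introduced *quasi-refreshments*, which shift and scale the momentum. The resulting *sparse Hamiltonian flows* have no neural network components: their only nonlinearity is the coreset gradient.

The limit of this family has remained unknown. The theory in [3] covers coreset existence and tempering in Gaussian models, and the effect of one ideal refreshment. Later, Chen and Campbell [5] observed that the flows did not improve as the coreset grew, and conjectured that the quasi-refreshments restrict their expressiveness. Flows with constant Jacobian are indeed not universal [6]. But that fact does not say how close this much smaller family comes to the posterior, or what the coreset contributes.

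This work establishes three results, for unbounded depth and under the growth conditions of Section 2.1. First, we identify the closure of the family. Unless the coreset posterior is Gaussian or factorizes, the closure is the set of all rearrangements of Gaussian densities (Proposition 3.1). The coreset posterior need not resemble the true posterior. Second, for such coresets we compute the optimal ELBO gap exactly. It vanishes only when Wilks' chi-squared law holds exactly under the posterior, although the position marginal alone can always be made accurate (Proposition 3.2). Third, the gap is below the sharp constant $\frac12\log(e/2)$ for log-concave posteriors, regardless of dimension, conditioning and sample size (Proposition 3.3). Without log-concavity it is at most logarithmic in the variance of the log posterior per dimension (Proposition 3.4). The proofs are in the appendices.

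The closest earlier results are the following. Draxler et al. [6] bound the forward KL error of constant-Jacobian flows from below by sorting the density; our lower bound is the reverse-KL version of their argument. Kazandjian, Pozzoli and Sigalotti [7], building on [8], reach all rearrangements of a density with a mechanical system whose signed controls multiply linear potentials and a Gaussian bump. Agrachev and Kazandjian [9] treat a fixed trigonometric field with translations on tori of dimension two and three. Duan and Cai [10] combine all affine maps with one nonlinearity, on compact sets. Here the potential is prescribed, the dynamics are discrete, all scales and step sizes are positive, and the KL objective requires control of the tails. We are not aware of an earlier version of the sharp bound. Borrowed techniques are credited where they are used.

## 2 Background

### 2.1 Sparse Hamiltonian flows

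Let $\pi=e^{-V}$ be a posterior density on $\mathbb R^d$ with evidence $Z$, and let $\pi_w=e^{-U}$ be the coreset posterior with weights $w$. The flow acts on $z=(\theta,\rho)\in\mathbb R^{2d}$, and its target is $\bar\pi=\pi\otimes\mathcal N(0,I)$. A leapfrog step $T_\epsilon$ performs the updates

$$\rho\leftarrow\rho-\tfrac\epsilon2\nabla U(\theta),\qquad \theta\leftarrow\theta+\epsilon\rho,\qquad \rho\leftarrow\rho-\tfrac\epsilon2\nabla U(\theta).$$

A quasi-refreshment is a map $(\theta,\rho)\mapsto(\theta,\Lambda(\rho-\mu))$ with $\Lambda$ positive and diagonal.

Fix $L\ge1$ and a nondegenerate Gaussian reference $q$ on $\mathbb R^{2d}$. A layer is $T_\epsilon^L$ followed by a quasi-refreshment. A flow is a finite composition of layers that share a step size $\epsilon>0$, each with its own $(\mu,\Lambda)$. Let $\mathcal Q_w$ be the set of pushforwards of $q$ under all flows. Allowing one step size per coordinate, as in [3], changes none of our results. The ELBO of $f\in\mathcal Q_w$ is

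$$\mathrm{ELBO}(f)=\log Z-\mathrm{KL}(f\,\|\,\bar\pi).$$

We use two growth conditions, in which all constants are positive.

**(A)** $U$ is $C^1$, $\nabla U$ is polynomially bounded, and $c|\theta|^\alpha-C\le U(\theta)\le C(1+|\theta|^\alpha)$.

**(B)** $V$ is continuous, and $c|\theta|^\beta-C\le V(\theta)\le C(1+|\theta|^{\beta'})$.

No relation between $U$ and $V$ is assumed. We call $\pi_w$ *separable* if it is a product of densities on two complementary nonempty sets of coordinates.

### 2.2 Rearrangements

For an integrable $f\ge0$ on $\mathbb R^{2d}$, let $f^*$ be the radially decreasing function whose superlevel sets have the same volumes as those of $f$. Rearrangement preserves entropy and satisfies [11, Theorem 3.5]

$$\|f^*-g^*\|_1\le\|f-g\|_1.\tag{1}$$

Let $\mathcal G$ be the set of densities $f$ such that $f^*=\mathcal N(0,sI)$ for some $s>0$. By (1), $\mathcal G$ is closed in $L^1$, and both $s$ and the entropy are continuous on it. Every flow multiplies volumes by a constant, so $\mathcal Q_w\subset\mathcal G$.

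## 3 The variational gap

We first describe the densities that the flows can reach. We then optimize the ELBO over those densities, and finally bound the remaining gap.

### 3.1 Reachable densities

**Proposition 3.1.** *Assume (A). The $L^1$ closure of $\mathcal Q_w$ equals $\mathcal G$ if and only if $\pi_w$ is neither Gaussian nor separable. In that case, if $f\in\mathcal G$ has all moments finite, there are $q_n\in\mathcal Q_w$ such that*

$$\int(1+|z|)^k\,|q_n(z)-f(z)|\,dz\to0\qquad\text{for every }k.$$

The idea is that a large momentum scaling turns a leapfrog step into a pure position update, and a small one turns it into a pure momentum update. Shifts then let the flow evaluate $\nabla U$ at any offset. Averaging these forces gives a linear restoring force, and their local variation supplies coupling and nonlinearity.

### 3.2 The optimal ELBO

Set $a=d/2$ and $V_0=\min V$, and let $G_n$ denote a $\mathrm{Gamma}(n,1)$ variable. For $b>0$ define

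$$\Omega_b(y)=\frac1{\Gamma(b+1)}\int\big(y-V(\theta)\big)_+^{\,b}\,d\theta .$$

Under (B), this is an increasing bijection from $[V_0,\infty)$ to $[0,\infty)$. Up to a constant factor, $\Omega_a(y)$ is the phase-space volume below energy $y$. Define

$$\Delta(\pi)=\min_{\lambda>0}\Big\{\mathbb E\,\Omega_a^{-1}\big(\lambda G_d^{\,d}/d!\big)-\log\lambda-d\Big\}.\tag{2}$$

**Proposition 3.2.** *Assume (B). For every coreset, every $f\in\mathcal Q_w$ satisfies $\mathrm{KL}(f\|\bar\pi)\ge\Delta(\pi)$. If (A) also holds and $\pi_w$ is neither Gaussian nor separable, then*

$$\sup_{f\in\mathcal Q_w}\mathrm{ELBO}(f)=\log Z-\Delta(\pi)\qquad\text{and}\qquad\inf_{f\in\mathcal Q_w}\mathrm{KL}(f^\theta\|\pi)=0,$$

*where $f^\theta$ is the $\theta$-marginal. Finally, $\Delta(\pi)=0$ if and only if $2(V(\theta)-V_0)\sim\chi^2_d$ under $\theta\sim\pi$.*

Thus the quasi-refreshments impose a floor on the training loss that no coreset can lower. This is a precise form, at unbounded depth, of the limitation conjectured in [5]. The two limits in the proposition need not be approached by the same sequence of flows.

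### 3.3 A sharp dimension-free bound

**Proposition 3.3.** *If $\pi$ is log-concave and satisfies (B), then*

$$\Delta(\pi)\le\sum_{j=0}^\infty\frac{a^2}{2(a+j)(a+j+1)(2a+j+1)}<\frac12\log\frac e2 .\tag{3}$$

*The supremum of $\Delta(\pi)$ over all such $\pi$ and all $d$ equals $\frac12\log(e/2)$.*

For intuition, note that $\log q$ has variance $d$ under $q$. The variance of $\log\bar\pi$ under $\bar\pi$ lies between $d/2$ and $3d/2$: the momentum contributes $d/2$, and the position contributes at most $d$ [12]. The worst mismatch is a factor of two, and $\mathrm{KL}(\mathcal N(0,2)\|\mathcal N(0,1))=\frac12\log(e/2)$.

The proof is nonasymptotic in $d$. It adds momentum coordinates two at a time, and shows that each addition lowers the gap by at most one term of (3).

A weaker bound holds with no shape constraint.

**Proposition 3.4.** *If $\pi$ satisfies (B), then*

$$\Delta(\pi)\le\frac34+\frac12\log\Big(1+\frac2d\operatorname{Var}_\pi(\log\pi)\Big).$$

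## 4 Examples

### 4.1 Generalized Gaussian targets

Let $\pi\propto\exp(-|\theta|^r)$ with $r\ge1$. By scaling, $\Omega_a(y)=e^{V_0}(y-V_0)_+^m/\Gamma(m+1)$ with $m=d/2+d/r$. The minimization in (2) is then elementary, and gives $\Delta(\pi)=\delta(d,m)$, where

$$\delta(d,m)=m-d+m\log\frac{\Gamma(d+d/m)}{m\,\Gamma(d)}+\log\frac{\Gamma(m+1)}{d!}.\tag{4}$$

By Stirling's formula, $\delta(d,d/x)\to\frac12(x-1-\log x)$ as $d\to\infty$. Some values are:

| | $r=1$ | $r=2$ | $r\to\infty$ | series in (3) |
|---|---|---|---|---|
| $d=1$ | 0.023 | 0 | 0.072 | 0.102 |
| $d=2$ | 0.028 | 0 | 0.099 | 0.125 |
| $d\to\infty$ | 0.036 | 0 | 0.153 | 0.153 |

### 4.2 Bayesian logistic regression

Take a standard Gaussian prior and any finite dataset. Let the coreset be one point whose feature vector $x$ has no zero entry, with any weight $w>0$. Then

$$U(\theta)=\tfrac12|\theta|^2+w\log(1+e^{\mp x^T\theta})+\text{const}.$$

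This satisfies (A), is not quadratic, and has nonzero mixed partial derivatives. The full posterior is log-concave and satisfies (B). Hence some flow driven by this single point has an ELBO within $0.1535$ nats of the full-data log evidence. The remaining data enter only through the tuned flow parameters.

The non-Gaussian term is essential in general. If $\pi_w$ is Gaussian, so is every member of $\mathcal Q_w$. For a target made of $d$ independent copies of a non-Gaussian density, the gap then grows at least linearly in $d$.

## 5 Conclusion

This paper determined the best ELBO available to sparse Hamiltonian flows of unbounded depth, under growth conditions. Any coreset posterior that is neither Gaussian nor separable gives the same optimum. For log-concave targets, that optimum is within $\frac12\log(e/2)$ of the log evidence.

The main limitation is that the construction uses small step sizes, extreme scalings and an unquantified number of layers. It does not show that gradient training finds these flows, or that $\Delta(\pi)$ explains the finite-depth plateau observed in [5]. How an accurate coreset reduces the required depth remains open.

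## A Reachability proof

This appendix proves Proposition 3.1.

**Necessity.** If $\pi_w$ is Gaussian, all flows are affine, so the closure contains only Gaussians. If $\pi_w$ is separable, every flow is a product of bijections of two blocks of phase space. It therefore preserves the mutual information between the blocks. By lower semicontinuity, every limit has mutual information at most that of $q$. But $\mathcal G$ contains non-Gaussian densities, and Gaussians with arbitrarily large mutual information.

From now on, assume that $\pi_w$ is neither Gaussian nor separable.

**Setup.** Let $\mathcal L=\bigcap_{k<\infty}L^k(q;\mathbb R^{2d})$, metrized by convergence in every $L^k(q)$. Let $\mathcal F_\epsilon\subset\mathcal L\times(0,\infty)$ consist of the pairs $(F,J)$, where $F$ is a flow with step size $\epsilon$ and $J$ is its volume factor. Define

$$\mathcal S=\{(F,J):\operatorname{dist}((F,J),\mathcal F_\epsilon)\to0\text{ as }\epsilon\downarrow0\}.$$

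This set is closed.

Say that continuous maps converge *regularly* if they converge locally uniformly under a common polynomial bound. Regular convergence is preserved by composition. If $\Phi_n\to\Phi$ regularly and $F_n\to F$ in $\mathcal L$, then $\Phi_n\circ F_n\to\Phi\circ F$ in $\mathcal L$, since the sequence converges in probability and is bounded in every $L^k$. In particular $(\mathrm{id},1)\in\mathcal S$, because $T_\epsilon^L\to\mathrm{id}$ regularly.

Let $\Phi$ be a continuous, polynomially bounded bijection with constant volume factor $J_\Phi$. Call it *admissible* if

$$(F,J)\in\mathcal S\implies(\Phi\circ F,\,J_\Phi J)\in\mathcal S.$$

Admissibility is preserved by composition, and by regular convergence to another such bijection when the volume factors converge to its own. Quasi-refreshments are admissible, since they form a group and can be merged into the last layer of a flow.

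**Step 1: position and momentum updates.** Let $S_\lambda(\theta,\rho)=(\theta,\lambda\rho)$. Appending $S_\lambda^{-1}T_\epsilon^LS_\lambda$ to a flow with step size $\epsilon$ gives another such flow. The appended map consists of $L$ leapfrog steps with position coefficient $\lambda\epsilon$ and momentum coefficients $\epsilon/(2\lambda)$.

Fix $t>0$, take $\lambda=t/(L\epsilon)$ or $\lambda=L\epsilon/t$, and let $\epsilon\to0$. The regular limits $\theta\leftarrow\theta+t\rho$ and $\rho\leftarrow\rho-t\nabla U(\theta)$ are admissible. Conjugating by diagonal momentum scalings and taking limits, we may replace $t$ by any diagonal matrix $D\ge0$. Conjugating the first map by the momentum shift $x/t$ and letting $t\to0$ gives the translation $\theta\leftarrow\theta+x$.

Let $\mathcal K$ be the set of fields $g$ for which $\rho\leftarrow\rho+g(\theta)$ is admissible. It contains $-\nabla U$ and all constants. It is closed under sums, translations of the argument, multiplication by diagonal $D\ge0$, and regular limits.

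Put $U_s(\theta)=\mathbb E\,U(\theta+s\zeta)$ with $\zeta\sim\mathcal N(0,I)$. Approximating $\zeta$ by finitely valued variables of no larger norm shows that $-\nabla U_s\in\mathcal K$. All derivatives of $U_s$ are polynomially bounded.

**Step 2: a linear restoring force.** For $s\ge1$ let $u_s(x)=s^{-\alpha}U_s(sx)$. By (A), $u_s(x)\ge\frac c2|x|^\alpha-C$. Differentiating the Gaussian kernel shows that each derivative of $u_s$ is $O((1+|x|)^\alpha)$, uniformly in $s$. So along a sequence $s\to\infty$, $u_s$ converges locally with all derivatives to a function $u$ that tends to infinity.

Choose a ball about $0$ on whose boundary $u>u(0)+1$. For small $\eta>0$, the function $u-\eta|x|^2$ has an interior minimizer $x_0$ on that ball. Thus $A=\nabla^2u(x_0)$ is positive definite. The fields

$$-s\big[\nabla u_s(x_0+\theta/s)-\nabla u_s(x_0)\big]=-s^{2-\alpha}\nabla U_s(sx_0+\theta)+\text{const}$$

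lie in $\mathcal K$ and converge regularly to $-A\theta$. Hence $-A\theta\in\mathcal K$.

**Step 3: affine maps.** The invertible matrices $M$ for which both $M$ and $M^{-1}$ are admissible form a closed group. Let $\mathfrak m$ be its Lie algebra. With $E_{ij}$ the $d\times d$ matrix units, write

$$X_i=\begin{pmatrix}0&E_{ii}\\0&0\end{pmatrix},\qquad Y(B)=\begin{pmatrix}0&0\\B&0\end{pmatrix},\qquad W(B)=\begin{pmatrix}0&0\\0&B\end{pmatrix}.$$

Momentum scalings give $W(E_{ii})\in\mathfrak m$.

The maps $e^{tX_i}$ and $e^{-tY(E_{ii}A)}$ are admissible for $t\ge0$. As in [7], we reverse them using periodicity. Replace the coordinate $\theta_i$ by $\xi=(A\theta)_i/A_{ii}$. Both maps then act only on $(\xi,\rho_i)$, and they realize the factors of

$$\begin{pmatrix}1&t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/t&1\end{pmatrix},\qquad t>0.$$

This product has trace and determinant one, so its sixth power is the identity. Each factor therefore has an admissible inverse, and $X_i,\,Y(E_{ii}A)\in\mathfrak m$.

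For $i\ne j$ we have $[Y(E_{jj}A),X_i]=A_{ji}W(E_{ji})$, so $W(A)\in\mathfrak m$. Since $[W(B'),Y(B)]=Y(B'B)$, we obtain $Y(A^k)\in\mathfrak m$ for all $k\ge1$. The Cayley–Hamilton theorem gives $Y(I)\in\mathfrak m$, and then $Y(E_{ii})\in\mathfrak m$. Hence every linear map of one pair $(\theta_i,\rho_i)$ with positive determinant is admissible.

We can now rescale the arguments of fields in $\mathcal K$. The difference quotients $-\eta^{-1}[\nabla U_1(x+\eta\theta)-\nabla U_1(x)]$ show that $-\nabla^2U_1(x)\theta\in\mathcal K$ for every $x$. Diagonal scalings isolate the entry $-\partial_i\partial_jU_1(x)\,\theta_je_i$. For $i\ne j$, negating the pair $(\theta_j,\rho_j)$ reverses its sign. So $Y(E_{ij})\in\mathfrak m$ whenever $\partial_i\partial_jU_1\not\equiv0$.

The graph of such pairs $\{i,j\}$ is connected. Otherwise, because Gaussian convolution is injective on tempered distributions, the mixed derivatives of $U$ would vanish across a partition, and $\pi_w$ would be separable. Taking brackets along paths gives all off-diagonal matrix units of $\mathfrak{gl}(2d)$. Thus every affine map with positive determinant is admissible.

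**Step 4: polynomial shears.** This step is a real, orientation-preserving analogue of a theorem of Edo [13]. Let $P(k)$ be the statement that $z\mapsto z+\ell(z)^kv$ is admissible for every linear form $\ell$ and vector $v$ with $\ell(v)=0$. Step 3 gives $P(0)$ and $P(1)$.

To prove $P(k)$, it suffices to find one nontrivial such map that is admissible together with its inverse. Every other nontrivial one is conjugate to one of these two by a matrix of positive determinant.

Since $U$ is not quadratic, neither is $U_1$. Choose $x,v,i$ with $\partial_v^2\partial_iU_1(x)\ne0$, taking $v=1$ if $d=1$. As $\mathcal K$ contains all affine fields, second-order difference quotients give $-\frac12\nabla^3U_1(x)[\theta,\theta]\in\mathcal K$. Keep the $i$th component and substitute $\theta\mapsto\theta_1v$, which is a limit of maps with positive determinant. This yields $\rho_i\leftarrow\rho_i+c'\theta_1^2$ with $c'\ne0$. Conjugation by $-I$ gives its inverse, proving $P(2)$.

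Assume $P(k)$ for some $k\ge2$. On two coordinates $(x,y)$, set

$$\Phi=\mathrm{id}+f,\quad f=(y^k,0),\qquad\Psi=\mathrm{id}+g,\quad g=(x+y)^2(1,-1).$$

The commutator $\Phi\Psi\Phi^{-1}\Psi^{-1}$ and its inverse are admissible polynomial maps of the form

$$\mathrm{id}\pm(Df\cdot g-Dg\cdot f)+(\text{terms of degree}\ge k+2).$$

The middle term is homogeneous of degree $k+1$, and $Df\cdot g-Dg\cdot f$ equals $(-k-2,\,2)$ at $(0,1)$. Precompose with $\operatorname{diag}(\eta^{k+1},\eta)$, postcompose with its inverse, and let $\eta\to0$. The two maps converge coefficientwise, hence regularly, to $(x\mp(k+2)y^{k+1},\,y)$. This proves $P(k+1)$.

Powers of linear forms span the polynomials. So every shear $z_j\leftarrow z_j+g(z_{-j})$ with polynomial $g$ is admissible.

**Step 5: permutations of cubes.** Suppose $(F,J)\in\mathcal S$ and $F$ grows at most linearly. The law of $F$ under $q$ has a finite exponential moment. Polynomials are therefore dense in $L^k$ of each of its marginals, for all $k<\infty$. Since $\mathcal S$ is closed, $(\Sigma\circ F,J)\in\mathcal S$ for every shear $\Sigma$ with bounded Borel $g$. The map $\Sigma\circ F$ again grows at most linearly, so this can be repeated.

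Partition $\mathbb R^{2d}$ into a grid of half-open cubes. Sliding one axis-parallel line of cubes by one place is a bounded Borel shear. If two perpendicular lines share a cube, the commutator of their slides is a 3-cycle on that cube and one neighbour from each line. The supports of these 3-cycles connect the grid, so they generate all even permutations of finitely many cubes.

Consequently $(P\circ M,\det M)\in\mathcal S$ for each such permutation $P$ and each affine map $M$ of positive determinant.

**Step 6: sorting.** We approximate by permutations of cubes, in the manner of [14, 6, 7]. Let $f\in\mathcal G$ have a finite $k$th moment, where $k=0$ is allowed. Put $\gamma=f^*$ and $Q=[-n,n)^{2d}$. Average $\gamma1_Q$ and $f1_Q$ over a sufficiently fine symmetric grid of $Q$, obtaining step functions $\gamma'$ and $f'$ with

$$\|\gamma'-\gamma\|_1+\|f'-f\|_1=o(n^{-k}).$$

Let $P$ permute the cubes of $Q$ so that the values of $P_\#\gamma'$ are ordered like those of $f'$. By symmetry $\gamma'$ has tied values, so $P$ can be taken even. By (1),

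$$\|P_\#\gamma'-f'\|_1=\|(\gamma')^*-(f')^*\|_1=o(n^{-k}).$$

Hence $\|P_\#\gamma-f\|_1=o(n^{-k})$. Since $P_\#\gamma=\gamma$ outside $Q$, it follows that $\int(1+|z|)^k|P_\#\gamma-f|\to0$ as $n\to\infty$.

Now fix $P$, and choose $M$ of positive determinant with $M_\#q=\gamma$. By Step 5, there are $q_\epsilon\in\mathcal Q_w$ that converge weakly to $P_\#\gamma$, with bounded moments of every order and volume factors $J_\epsilon\to\det M$. Also

$$\|q_\epsilon\|_2^2=\|q\|_2^2/J_\epsilon\to\|P_\#\gamma\|_2^2 .$$

So the convergence holds in $L^2$. By the moment bounds, it holds in $L^1$ with every polynomial weight. A diagonal argument completes the proof. $\square$

## B Optimal ELBO proof

This appendix proves Proposition 3.2. Let $H=V(\theta)+|\rho|^2/2$ and $c_d=\int e^{-|\rho|^2/2}d\rho$. Then

$$\bar\pi=e^{-H}/c_d,\qquad\operatorname{vol}\{H<y\}=c_d\,\Omega_a(y).$$

By (B), each $\Omega_b(y)$ lies between two positive powers of $y$ for large $y$. The objective in (2) is therefore continuous and tends to infinity as $\lambda\to0$ or $\infty$, so the minimum exists.

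**The joint divergence.** Let $f\in\mathcal G$ with $f^*=\mathcal N(0,sI)$, and put $\lambda=c_ds^d$. The entropy of $f$ is $d+\log(c_d\lambda)$, so

$$\mathrm{KL}(f\|\bar\pi)=\mathbb E_fH-\log\lambda-d.\tag{5}$$

Under $z\sim f^*$, the volume of the ball of radius $|z|$ is distributed as $c_d\lambda G_d^{\,d}/d!$. A set has no more mass under $f$ than the centred ball of equal volume has under $f^*$. Hence

$$\Pr\nolimits_f(H<y)\le\Pr\big(\lambda G_d^{\,d}/d!\le\Omega_a(y)\big).$$

It follows that $\mathbb E_fH\ge\mathbb E\,\Omega_a^{-1}(\lambda G_d^{\,d}/d!)$, which proves the lower bound.

Let $\phi(v)$ be the value of $f^*$ on the sphere enclosing volume $v$; it has the form $C\exp(-cv^{1/d})$. The density $\phi(c_d\Omega_a(H))$ has rearrangement $f^*$ and gives equality above. By (B), all its moments are finite. Take the minimizing $\lambda$ and apply Proposition 3.1. Since $H$ is polynomially bounded and entropy is continuous on $\mathcal G$, (5) converges along the approximating sequence. This proves the formula for the ELBO.

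**The marginal.** Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set

$$f(\theta,\rho)=\phi\big(\omega_d|\rho|^d/\pi(\theta)\big).$$

The set where the argument is below $v$ has volume $v$, so $f\in\mathcal G$. Its $\theta$-marginal is $\pi$. All its moments are finite, because $\pi$ is bounded and has all moments.

Take $q_n\to f$ from Proposition 3.1. By the chain rule,

$$\mathrm{KL}(q_n\|\bar\pi)=\mathrm{KL}(q_n^\theta\|\pi)+\mathrm{KL}\big(q_n\,\|\,q_n^\theta\otimes\mathcal N(0,I)\big).$$

The left side tends to $\mathrm{KL}(f\|\bar\pi)<\infty$. By joint lower semicontinuity, the last term has lower limit at least $\mathrm{KL}(f\|\bar\pi)$. Thus $\mathrm{KL}(q_n^\theta\|\pi)\to0$.

**Zero gap.** We have shown that $\Delta(\pi)=\min_{f\in\mathcal G}\mathrm{KL}(f\|\bar\pi)$. So $\Delta(\pi)=0$ exactly when $\bar\pi\in\mathcal G$, that is, when $\Omega_a(y)\propto(y-V_0)_+^d$. For $t>0$,

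$$\int e^{-ty}\,d\Omega_b(y)=t^{-b}\int e^{-tV(\theta)}d\theta.\tag{6}$$

The condition is therefore equivalent to $\int e^{-t(V-V_0)}d\theta\propto t^{-d/2}$. This says that $V-V_0\sim\mathrm{Gamma}(d/2,1)$ under $\pi$. $\square$

## C Gap upper bound proofs

For $b\ge a$ and $\lambda>0$, put $n=a+b$ and define

$$h_{b,\lambda}(g)=\Omega_b^{-1}\Big(\frac{\lambda g^n}{\Gamma(n+1)}\Big),\qquad D_b(\lambda)=\mathbb E\,h_{b,\lambda}(G_n)-\log\lambda-n,\qquad\Delta_b=\min_\lambda D_b(\lambda).$$

The minimum exists as in Appendix B, and $\Delta_a=\Delta(\pi)$. One can view $\Delta_b$ as the gap with $2b$ momentum coordinates. Multiplying $\lambda$ by $c^n$ replaces $h_{b,\lambda}(g)$ by $h_{b,\lambda}(cg)$.

We record two facts. First, $G_n^{\,n}$ has the law of $\xi\,G_{n+1}^{\,n}$, with $\xi$ independent and uniform on $[0,1]$. Since $\Omega_{b+1}'=\Omega_b$, we have $v^{-1}\int_0^v\Omega_b^{-1}=\max_y\{y-\Omega_{b+1}(y)/v\}$. Therefore

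$$\mathbb E\,h_{b,\lambda}(G_n)=\mathbb E\max_y\Big\{y-\frac{\Gamma(n+1)\,\Omega_{b+1}(y)}{\lambda\,G_{n+1}^{\,n}}\Big\}.\tag{7}$$

Second, let $b>1$. Then $\Omega_b^{1/b}$ is convex, by Minkowski's inequality. The Borell–Brascamp–Lieb inequality [15] states that if $F^{1/b}$ is concave on its convex support, then integrating out $d$ variables gives a function whose $1/(b+d)$ power is concave on its support. So if $V$ is convex, $\Omega_b^{1/(b+d)}$ is concave on $[V_0,\infty)$.

For log-concave $\pi$, the function $h=h_{b,\lambda}$ is thus concave in $g^{n/b}$ and convex in $g^{n/(b+d)}$. It is $C^1$ with $h'>0$ on $(0,\infty)$, and

$$h'(g)\,g^{-a/b}\ \text{ is nonincreasing},\qquad h'(g)\,g^{a/(b+d)}\ \text{ is nondecreasing}.\tag{8}$$

The first lemma is a logarithmic Sobolev-type inequality, proved by the transport method of [16].

**Lemma C.1.** *Let $m>0$ and $\mu=\mathrm{Gamma}(m+1,1)$. Let $\nu=e^f\mu$ be a probability density with $f$ locally Lipschitz. If $u(g)=gf'(g)$ is bounded and $\inf u>-m$, then*

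$$\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\big[u-m\log(1+u/m)\big].$$

*Proof.* Let $T$ be the increasing map that pushes $\nu$ to $\mu$, and put $r=T(g)/g$. The change of variables formula gives

$$f=m\log r-(T-g)+\log T'\le m\log r-(T-g)+(T-g)'.$$

Integrate against $\nu$ on compact intervals, and integrate the last term by parts using $\nu'/\nu=(u+m)/g-1$. The boundary term $(T-g)\nu$ vanishes at zero. It is integrable, so it also vanishes along a sequence tending to infinity. The remaining integrand is $m\log r-(u+m)(r-1)$. Its maximum over $r>0$ is $u-m\log(1+u/m)$. $\square$

**Lemma C.2.** *If $\pi$ is log-concave and satisfies (B), then for every $b\ge a$,*

$$\Delta_b-\Delta_{b+1}\le\frac{a^2}{2b(b+1)(a+b+1)}.$$

*Proof.* Put $m=a+b+1$ and $p=1+1/b$. Let $\lambda$ minimize $D_{b+1}$, and write $h=h_{b+1,\lambda}$, $k=h'$ and $\mu=\mathrm{Gamma}(m+1,1)$. The function $\mathbb E\,h(cG_m)-m\log c$ is minimized at $c=1$, and (8) justifies differentiating it. This gives $\mathbb E[G_mk(G_m)]=m$, that is, $\mathbb E_\mu k=1$.

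*Reduction to a moment of $k$.* Apply (7) at level $b$ with parameter $\tau\lambda$, where $\tau>0$. For $G_m=g$, substitute $y=h(r)$ and $t=(r/g)^{m/(b+1)}$. The expression being maximized becomes $h(r)-g\,t^{b+1}/(\tau m)$. Since $h(r)$ is concave in $t$, this is at most

$$h(g)+\frac gm\Big[(b+1)k(g)(t-1)-\frac{t^{b+1}}\tau\Big]\le h(g)+\frac gm\Big[b\,\tau^{1/b}k(g)^p-(b+1)k(g)\Big].$$

Taking expectations gives

$$D_b(\tau\lambda)\le\Delta_{b+1}-\log\tau+b\,\tau^{1/b}\,\mathbb E_\mu k^p-b.$$

With $\tau=(\mathbb E_\mu k^p)^{-b}$, we obtain

$$\Delta_b-\Delta_{b+1}\le b\log\mathbb E_\mu k^p.\tag{9}$$

*Bounding the moment.* We use Herbst's argument [17]. Let $\psi(t)=\log\mathbb E_\mu k^t$ and $\nu_t=k^te^{-\psi(t)}\mu$. Then $\psi(1)=0$ and

$$\big(\psi(t)/t\big)'=\mathrm{KL}(\nu_t\|\mu)/t^2.$$

By (8), $\log k$ is locally Lipschitz, and $u=t\,g\,k'/k$ lies in $[-t\kappa',t\kappa]$, where

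$$\kappa=\frac a{b+1},\qquad\kappa'=\frac a{b+1+2a}.$$

For $1\le t\le p$ we have $t\le3$ and $m\ge2$. Therefore

$$1-t\kappa'/m\ge1-2\kappa'=\kappa'/\kappa>0.$$

If $u\ge0$, then $u-m\log(1+u/m)\le u^2/(2m)\le t^2\kappa^2/(2m)$. If $u<0$, then

$$u-m\log(1+u/m)\le\frac{u^2}{2m(1+u/m)}\le\frac{t^2\kappa'\kappa}{2m}\le\frac{t^2\kappa^2}{2m}.$$

Lemma C.1 now gives $(\psi(t)/t)'\le\kappa^2/(2m)$ on $[1,p]$. Integrating,

$$b\,\psi(p)\le\frac{b\,p(p-1)\kappa^2}{2m}=\frac{a^2}{2b(b+1)m}.$$

Together with (9), this proves the lemma. $\square$

**Lemma C.3.** *If $\pi$ is log-concave and satisfies (B), then $\limsup_{b\to\infty}\Delta_b\le0$.*

*Proof.* Let $b>\max(1,a)$ and $\kappa=a/b$. By (8), $g\,h_{b,\lambda}'(g)$ takes every positive value. We can therefore choose $\lambda$ so that $h=h_{b,\lambda}$ has $h'(n)=1$. Then (8) gives $h_-\le h-h(n)\le h_+$, where

$$h_\pm(g)=\frac n{1\pm\kappa}\big[(g/n)^{1\pm\kappa}-1\big].$$

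Equation (6) with $t=1$ shows that $\lambda^{-1}=\Gamma(n)^{-1}\int_0^\infty g^{n-1}e^{-h(g)}dg$. Writing $n'=n/(1-\kappa)$, we get

$$D_b(\lambda)\le\mathbb E\,h_+(G_n)+\log\Big(\frac{e^{-n}}{\Gamma(n)}\int_0^\infty g^{n-1}e^{-h_-(g)}dg\Big)=\mathbb E\,h_+(G_n)+\log\frac{\Gamma(n'+1)(e/n')^{n'}}{\Gamma(n+1)(e/n)^n}.$$

The inequality $x^{1+\kappa}\le(1-\kappa)x+\kappa x^2$ shows that the first term is at most $\kappa$. The second tends to zero by Stirling's formula. $\square$

**Proof of Proposition 3.3.** Sum Lemma C.2 over $b=a,a+1,\dots$ and apply Lemma C.3. This gives the first inequality in (3). The term with index $b$ is strictly less than $\int_b^{b+1}\frac{a^2\,dt}{2t^2(t+a)}$, and

$$\int_a^\infty\frac{a^2\,dt}{2t^2(t+a)}=\frac{1-\log2}2.$$

For sharpness, take the targets of Section 4.1. As $r\to\infty$, their gaps tend to $\delta(d,d/2)$. This tends to $\frac12(1-\log2)$ as $d\to\infty$. $\square$

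**Proof of Proposition 3.4.** Let $b=a+1$ and $v=\operatorname{Var}_\pi(V)$. The function $e^{-y}\Omega_b(y)$ is the density of $V(\theta)+G_{b+1}$, with $\theta\sim\pi$ independent of $G_{b+1}$. Its variance is $v+b+1$. A density bounded by $K_0$ has variance at least $1/(12K_0^2)$, so its maximum satisfies $K_0\ge(12(v+b+1))^{-1/2}$.

At a maximizer $y_0$ we have $\Omega_b'(y_0)=\Omega_b(y_0)$. Convexity of $\Omega_b^{1/b}$, which does not require log-concavity, gives

$$\Omega_b(y)\ge\Omega_b(y_0)\Big(1+\frac{y-y_0}b\Big)_+^b=K\,\frac{e^{y_1}(y-y_1)_+^b}{\Gamma(b+1)},$$

where $y_1=y_0-b$ and $K=K_0\,\Gamma(b+1)(e/b)^b\ge\frac52K_0\sqrt b$.

Insert this lower bound into (7) at level $a$. Apart from the factor $K$, which only rescales $\lambda$, this is the power law of Section 4.1 with $m=a$. Hence $\Delta(\pi)\le\delta(d,a)-\log K$.

Proposition 3.3 and the limit $r\to\infty$ give $\delta(d,a)\le\frac12\log(e/2)$. Also $(v+b+1)/b\le\frac53(1+2v/d)$. Therefore

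$$\Delta(\pi)\le\tfrac12\log\tfrac e2+\tfrac12\log\tfrac{16}5+\tfrac12\log(1+2v/d),$$

and the first two terms sum to less than $3/4$. $\square$
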